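# A Short Proof of Parameterized Bounds for the Kemeny Aggregation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Simjour's running-time bounds for Kemeny aggregation. The input is a multi-set of $m\ge 3$ total orders, called votes, and the goal is a total order whose total $\tau$-distance from the votes is minimum. Let $k_t$ be this minimum, and let $k_{avg}$ and $k_{max}$ be the average and maximum $\tau$-distance between two votes. Simjour used several algorithms to obtain the times $O^*(1.403^{k_t})$, $O^*(5.823^{k_t/m})\le O^*(5.823^{k_{avg}})$ and $O^*(4.829^{k_{max}})$, and to list all optimal solutions in time $O^*(36^{k_t/m})$.

We show that one run of Dijkstra's algorithm on sets of candidates finds an optimal solution in time and space $O^*(2^{k_t/m})$. This implies all of the bounds for finding one solution. The analysis consists of an average over the votes and a count of binary words. One further lemma shows that the same search lists all optimal solutions in time $O^*(4^{k_t/m})$, matching a later bound of Nishimura and Simjour.

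## 1 Introduction

When several judges rank the same alternatives, one often needs a single ranking that speaks for all of them. Kemeny [10] proposed choosing a ranking with the fewest pairwise disagreements. Formally, we are given $m$ total orders, the *votes*, on $n$ *candidates*. The $\tau$-distance of two total orders counts the pairs of candidates on which they disagree. An *optimal aggregation* is a total order whose $\tau$-distances to the votes have the least possible sum, $k_t$.

Finding one is NP-hard, as shown by Bartholdi et al. [1]. Dwork et al. [4] proved hardness for four votes, and Peters [15] and Madarasi [12] recently proved it for three. Kenyon-Mathieu and Schudy [11] gave a polynomial-time approximation scheme.

Betzler et al. [2] began the parameterized study of the problem, with running times $O^*(1.53^{k_t})$ and $O^*(16^{k_{avg}})$. Simjour [16] lowered these to the bounds in Figure 1 and listed all optimal aggregations in time $O^*(36^{k_t/m})$. Those proofs combine a branching algorithm for feedback arc sets, a second search tree on short cycles, a separate algorithm for $k_{max}$, and an enumeration procedure based on transitive closures. Nishimura and Simjour [14] later improved the enumeration time to $O^*(4^{k_t/m})$.

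Fernau et al. [6] and Karpinski and Schudy [9] obtained subexponential algorithms for finding one solution, the latter with time $O^*(2^{O(\sqrt{k_t/m})})$. Feige [5] proved a similar bound for feedback arc sets in unweighted tournaments.

The simplest earlier route that we know, and the closest to ours, is the tournament algorithm of Fomin and Pilipczuk [7]. They list all small cuts using maximum-flow computations, compare these with the cuts of a transitive tournament, and bound their number by an estimate for partition numbers. They then find a shortest path through the listed cuts. For Kemeny aggregation, one also has to pass to a weighted majority tournament.

**Our results.** We prove that Dijkstra's algorithm finds an optimal aggregation in time $O^*(2^{k_t/m})$, without preprocessing and without knowing $k_t$. Since subexponential bounds are known, the contribution is the proof.

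We take from Fomin and Pilipczuk the idea of bounding a shortest-path computation by counting small cuts. Our arc weights are also known. Meilă et al. [13] use them for best-first search over ordered prefixes, with a worst-case bound of $n!$, and Betzler et al. [2] use them in a dynamic program. Two observations make the combined argument short.

1. With these weights, a path pays for the entire cut of a set by the time it reaches that set. The search therefore never expands a large cut, and no procedure for listing cuts is needed.
2. A cut that costs at most $k_t$ in total costs at most $k_t/m$ in some vote. We can therefore count cuts within a single vote, where an elementary bound of $2^{k_t/m}$ for each size suffices. No majority tournament or estimate for partition numbers is needed.

The second observation is what makes the elementary count strong enough. Passing to the majority tournament and then to a transitive one loses a factor of up to two in the exponent at each step. By that route, the same count would give only $O^*(16^{k_t/m})$ for even $m$.

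| $m$ | Here: $k_t$ | Here: $k_{avg}$ or $k_{max}$ | [16]: $k_t$ | [16]: $k_{avg}$ | [16]: $k_{max}$ |
|---|---|---|---|---|---|
| 3 | 1.260 | 1.588 | 1.403 | 1.968 | 1.968 |
| 4 | 1.190 | 1.682 | 1.403 | 2.760 | 2.760 |
| 5 | 1.149 | 1.742 | 1.342 | 3.241 | 3.241 |
| 6 | 1.123 | 1.782 | 1.342 | 4.348 | 4.348 |
| any $m\ge3$ | $2^{1/m}$ | 2 | $2.415^{1/\lceil m/2\rceil}$ | 5.823 | 4.829 |

*Figure 1: Times for finding one optimal aggregation. An entry $c$ under a parameter $k$ stands for $O^*(c^k)$.*

We also recover the $O^*(4^{k_t/m})$ enumeration time of [14] by a short induction. Our search uses exponential space, whereas Simjour's search trees for one solution do not. For completeness, the appendix gives a polynomial-space variant with time $O^*(2.5^{k_t/m})$, which is still within all of Simjour's bounds in Figure 1.

Section 2 sets up the notation, and Section 3 contains the complete proof.

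## 2 Preliminaries

Let $U$ be the set of $n\ge1$ candidates and $\mathcal I$ the multi-set of $m$ votes, each a total order on $U$. We assume $m\ge3$, since for $m\le2$ every vote is optimal by the triangle inequality. The $O^*$ notation suppresses factors polynomial in $n$ and $m$.

Let $\mathrm{num}(b,a)$ be the number of votes that place $b$ before $a$. For $a\ne b$ we have $\mathrm{num}(a,b)+\mathrm{num}(b,a)=m$.

**Definition 1.** The *cost* of a total order $\sigma$ is
$$\tau(\sigma,\mathcal I)=\sum_{\pi\in\mathcal I}\tau(\sigma,\pi)=\sum_{a<_\sigma b}\mathrm{num}(b,a).$$
The minimum cost is $k_t$, and $OPT(\mathcal I)$ is the set of orders that attain it. The average and the maximum $\tau$-distance over the $\binom m2$ pairs of votes are $k_{avg}$ and $k_{max}$.

**Definition 2.** The *prefix graph* has the subsets of $U$ as its vertices. For each $S\subseteq U$ and $a\in U-S$, it has an arc from $S$ to $S\cup\{a\}$ of weight
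$$w(S,a)=\sum_{b\notin S\cup\{a\}}\mathrm{num}(b,a).$$
We write $\mathrm{dist}(S)$ for the length of a shortest path from $\emptyset$ to $S$.

A path from $\emptyset$ to $U$ adds the candidates in some order $\sigma$, and it pays $\mathrm{num}(b,a)$ exactly once for each pair $a<_\sigma b$. This gives the following.

**Observation 1.** *Paths from $\emptyset$ to $U$ correspond bijectively to total orders, and the length of a path is the cost of its order. In particular, $\mathrm{dist}(U)=k_t$.*

**Definition 3.** An *inversion* of a set $S\subseteq U$ in a total order $\pi$ is a pair $b<_\pi a$ with $b\notin S$ and $a\in S$. The number of such pairs is $\mathrm{inv}_\pi(S)$.

The only outside result that our theorems use is the correctness of Dijkstra's algorithm [3]: with nonnegative arc weights, it settles the vertices in nondecreasing order of distance from the source, each with its true distance.

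## 3 Parameterized algorithms

### 3.1 Parameters $k_t$ and $k_t/m$

We first count the sets that have few inversions in one vote.

**Lemma 1.** *For every total order $\pi$ and all integers $s,j\ge0$, at most $2^j$ sets $S$ of size $s$ satisfy $\mathrm{inv}_\pi(S)\le j$.*

*Proof.* Write $S$ as a binary word along $\pi$, with 1 for members and 0 for non-members. An inversion is then a 0 together with a later 1. At most one set of size $s$ has no inversion. Every other word has the form
$$1^p\,0\,x\,1\,0^q,$$
where the two letters around the word $x$ are the first 0 and the last 1.

These two letters form an inversion, and each letter of $x$ forms another with one of them. Hence $x$ has length at most $j-1$. Moreover, $x$ determines $S$: the number $s$ of ones fixes $p$, and the length $n$ then fixes $q$. So there are at most $1+\sum_{i=0}^{j-1}2^i=2^j$ sets. ∎

**Lemma 2.** *At most $m(n+1)2^{k_t/m}$ sets $S$ satisfy $\mathrm{dist}(S)\le k_t$.*

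*Proof.* When a path from $\emptyset$ to $S$ adds a candidate $a$, it pays $\mathrm{num}(b,a)$ for every $b\notin S$, because no such $b$ has been added. Thus
$$\mathrm{dist}(S)\ \ge\sum_{a\in S,\ b\notin S}\mathrm{num}(b,a)\ =\ \sum_{\pi\in\mathcal I}\mathrm{inv}_\pi(S).$$
If $\mathrm{dist}(S)\le k_t$, some vote $\pi$ therefore has $\mathrm{inv}_\pi(S)\le\lfloor k_t/m\rfloor$. Apply Lemma 1 to each of the $m$ votes and $n+1$ sizes. ∎

Algorithm 1 is Dijkstra's algorithm on the prefix graph, with arcs generated only when they are needed. It records distances in a table $D$. Call the arc from $S$ to $S\cup\{a\}$ *tight* if both ends are in the table and $D[S]+w(S,a)=D[S\cup\{a\}]$.

```
Algorithm 1: PREFIXSEARCH
Require: I
1  Q ← {(0, ∅)};  D ← empty table
2  while Q is not empty do
3      remove from Q a pair (d, S) with least d
4      if D[U] is defined and d > D[U] then leave the loop
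5      if D[S] is undefined then
6          D[S] ← d
7          foreach a ∈ U − S do insert (d + w(S,a), S ∪ {a}) into Q
8  walk back from U to ∅ along tight arcs
9  return the total order that corresponds to this path
```

**Theorem 1.** *For $m\ge3$ votes, Algorithm 1 finds an optimal aggregation in time and space $O^*(2^{k_t/m})\le O^*(1.260^{k_t})$.*

*Proof.* When the loop ends, the table holds exactly the sets with $\mathrm{dist}(S)\le \mathrm{dist}(U)=k_t$, together with their distances. Every nonempty set in it has a tight incoming arc, namely the one that produced its entry. So line 8 finds a path of length $k_t$, whose order is optimal by Observation 1.

Each table entry causes at most $n$ insertions into $Q$. With balanced search trees, each operation on $D$ or $Q$ takes polynomial time. Lemma 2 now gives the bound $O^*(2^{k_t/m})$, and $2^{1/m}\le2^{1/3}<1.260$. ∎

*Remark.* The unchanged algorithm is in fact subexponential. In our notation, Fomin and Pilipczuk [7, Lemma 5] show that at most $A(n+1)e^{C\sqrt j}$ sets have at most $j$ inversions in a given total order, for absolute constants $A$ and $C<2.566$. Using this in place of Lemma 1 gives time $O^*(e^{C\sqrt{k_t/m}})$. Nothing else in this paper depends on that estimate.

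### 3.2 Parameters $k_{avg}$ and $k_{max}$

These parameters need no further algorithm.

**Corollary 1.** *Algorithm 1 runs in time $O^*(2^{(1-1/m)k_{avg}})\le O^*(2^{(1-1/m)k_{max}})$.*

*Proof.* Each vote has cost at least $k_t$, and the average cost of a vote is $(m-1)k_{avg}$. Hence
$$k_t/m\le(1-1/m)\,k_{avg}\le(1-1/m)\,k_{max}. \tag{1}$$
Now apply Theorem 1. ∎

### 3.3 Enumerating optimal aggregations

The table $D$ already describes every optimal aggregation, so it remains to bound their number. The following bound is due to Nishimura and Simjour [14], who prove it for the larger class of locally optimal aggregations. We give a direct proof for optimal ones.

**Lemma 3.** $|OPT(\mathcal I)|\le4^{k_t/m}$.

*Proof.* We use induction on $n$, the case $n=1$ being trivial. Let $r_\pi(a)$ be the number of candidates before $a$ in the vote $\pi$, and let
$$r(a)=\frac1m\sum_{\pi\in\mathcal I}r_\pi(a)=\frac1m\sum_{b\ne a}\mathrm{num}(b,a).$$
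Let $F$ be the set of candidates that come first in some optimal aggregation. If an optimal aggregation starts with $a$, the rest of it is optimal for the votes restricted to $U-\{a\}$, and has cost $k_t-m\,r(a)$. By induction, at most $4^{k_t/m-r(a)}$ optimal aggregations start with $a$. It therefore suffices to prove
$$\sum_{a\in F}4^{-r(a)}\le1. \tag{2}$$

Suppose that $P$ is the set of candidates before $a$ in an optimal aggregation. Moving $a$ to the front changes the cost by $\sum_{b\in P}(2\,\mathrm{num}(b,a)-m)$, which cannot be negative. Hence
$$\frac1m\sum_{b\in P}\mathrm{num}(b,a)\ge\frac{|P|}2. \tag{3}$$

If $|F|=1$, then (2) is immediate. If $|F|=2$, each $a\in F$ has a predecessor in some optimal aggregation. So $r(a)\ge1/2$ by (3), and (2) follows.

If $|F|\ge3$, fix $a\in F$ and take two optimal aggregations that start with distinct candidates $b,c\ne a$. Either $a$ has at least two predecessors in one of them, or its predecessor sets are $\{b\}$ and $\{c\}$. In the first case (3) gives $r(a)\ge1$. In the second case, so does the sum of the two instances of (3). By this bound and the convexity of $x\mapsto2^{-x}$,
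$$\sum_{a\in F}4^{-r(a)}\le\sum_{a\in F}2^{-1-r(a)}\le\frac1m\sum_{\pi\in\mathcal I}\sum_{a\in U}2^{-1-r_\pi(a)}=\sum_{i=1}^n2^{-i}<1.\qquad∎$$

**Theorem 2.** *All optimal aggregations can be listed in time $O^*(4^{k_t/m})\le O^*(4^{k_{avg}})$.*

*Proof.* Run Algorithm 1, but follow all tight arcs in line 8 by backtracking. Every vertex of a shortest path from $\emptyset$ to $U$ is in the table, so the shortest paths are exactly the paths of tight arcs. By Observation 1, each optimal aggregation is produced once, and nothing else is produced.

Every nonempty set in the table has a tight incoming arc. The backtracking therefore meets no dead end and spends polynomial time per output. The bounds follow from Theorem 1, Lemma 3 and (1). ∎

## Appendix

The theorems of [16] concern time only, and Section 3 proves all of their bounds. Here we show that Lemma 1 also gives the bounds for one solution in polynomial space. We use the standard device of splitting an order in half [8], which Karpinski and Schudy [9] also apply to this problem.

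**Theorem 3.** *For $m\ge3$ votes, an optimal aggregation can be found in polynomial space and time $O^*(2.5^{k_t/m})\le O^*(1.358^{k_t})$.*

*Proof.* We define a procedure $\mathrm{Split}(V,K)$ for nonempty $V\subseteq U$ and integers $0\le K\le mn^2$. It works with the votes restricted to $V$. It returns an optimal aggregation of them if the optimum is at most $K$, and fails otherwise. The case $|V|=1$ is trivial.

For $|V|\ge2$ and $S\subseteq V$, put $c(S)=\sum_\pi\mathrm{inv}_\pi(S)$, with inversions counted within $V$. Let $\mathcal S$ be the family of sets $S\subseteq V$ with $|S|=\lfloor|V|/2\rfloor$ and $c(S)\le K$. For each $S\in\mathcal S$, call $\mathrm{Split}(S,K-c(S))$ and $\mathrm{Split}(V-S,K-c(S))$, and concatenate the results if both calls succeed. Return the cheapest concatenation of cost at most $K$, or fail if there is none. This is correct by induction, because an order with prefix $S$ costs $c(S)$ plus the costs of its two parts.

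Each $S\in\mathcal S$ has at most $\lfloor K/m\rfloor$ inversions in some vote. To list $\mathcal S$ without repetition, run through the votes and the words in the proof of Lemma 1. Keep a set $S$ only if $c(S)\le K$ and the current vote is the first that minimizes $\mathrm{inv}_\pi(S)$. Apart from recursion, a call thus uses polynomial space and time at most $g\cdot2^{K/m}$, for a fixed polynomial $g=g(n,m)$.

By convexity and Lemma 1,
$$\sum_{S\in\mathcal S}2.5^{-c(S)/m}\le\frac1m\sum_\pi\sum_{S\in\mathcal S}2.5^{-\mathrm{inv}_\pi(S)}\le\sum_{j\ge0}2^j\,2.5^{-j}=5.$$
It follows by induction on $h$ that a call with $|V|\le2^h$ takes total time at most $g\,11^h\,2.5^{K/m}$. This is clear for $h=0$. For $h\ge1$, the time is at most
$$g\,2^{K/m}+2\sum_{S\in\mathcal S}g\,11^{h-1}\,2.5^{(K-c(S))/m}\le g\,(1+10\cdot11^{h-1})\,2.5^{K/m}\le g\,11^h\,2.5^{K/m}.$$

For $h=\lceil\log_2n\rceil$, the factor $11^h$ is polynomial in $n$, and the recursion has depth at most $h$. Finally, call $\mathrm{Split}(U,K)$ for $K=0,1,2,\dots$ until it succeeds, which happens at $K=k_t\le mn^2$. ∎
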